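# A Horizon Threshold for Facets of Time-Indexed Scheduling Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long the planning horizon of the time-indexed single-machine formulation must be for facets derived for partial schedules to remain facets for complete schedules. Let $p$ be the largest processing time and $\sigma$ the horizon minus the total processing time. Consider a facet inducing inequality for partial schedules with integral coefficients and right-hand side $k\ge1$, other than the constraint that a job starts at most once. We prove that it is facet inducing for complete schedules if $\sigma>(k+1)(p-1)$, provided that $k\le2$ or the total processing time is at least $(2k+1)p$. We give a counterexample for every $\sigma$ with $p\le\sigma<(k+1)(p-1)$. For right-hand sides 1 and 2, the known requirements $\sigma\ge3p$ and $\sigma\ge5p$ thus become $\sigma\ge2p-1$ and $\sigma\ge3p-2$, and for $p\ge3$ neither can be lowered by more than one period.

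Above the threshold, the polytope of complete schedules has polynomially many facets with nonnegative integral coefficients and right-hand side $k\le2$. Just below it, this fails. For every $k$ we construct instances with $n$ jobs and $\sigma\ge(k+1)(p-1)-2n$ that have at least $2^{n/(k+1)-7}$ facets with 0-1 coefficients and right-hand side $k$. None of them is induced by an integral inequality that is valid for partial schedules and has right-hand side less than $n-1$.

**Key words:** scheduling, time-indexed formulation, facets, planning horizon, monotonization.

## 1 Introduction

Facets of a combinatorial polytope are often sought indirectly. One relaxes the equations to inequalities, analyzes the resulting full-dimensional polytope, and then checks which results carry over. Balas and Fischetti [1997] give a general account of this technique. For time-indexed scheduling formulations it replaces complete schedules by partial ones, in which jobs may be left out. What carries over depends on the slack $\sigma$, the amount by which the horizon exceeds the total processing time.

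Let $p$ denote the largest processing time. Sousa and Wolsey [1992] found a class of inequalities with right-hand side 1 and proved that its maximal members, apart from the job constraints, induce facets for complete schedules if $\sigma\ge3p$. Crama and Spieksma [1996] obtained facets for jobs of equal length. Van den Akker, van Hoesel, and Savelsbergh [1999] determined all facets with right-hand side 1 or 2 for partial schedules and showed that there are polynomially many. They also proved that those with right-hand side 2 carry over if $\sigma\ge5p$. Waterer, Johnson, Nobili, and Savelsbergh [2002] reinterpreted these facets in terms of node packing.

In this paper, we determine how far these horizon conditions can be weakened and what happens beyond that point. For right-hand side $k$, the critical slack is $(k+1)(p-1)$. Above this value all facets except the job constraints carry over, provided that $k\le2$ or the total processing time is at least $(2k+1)p$ (Section 3). For every slack from $p$ up to one less than the critical value, there is an instance in which a facet is lost (Section 4).

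Slightly below the critical value, exponentially many new facets with right-hand side $k$ can appear, already for $k=1$ (Section 5). A complete classification of the facets for partial schedules up to right-hand side $n-2$ would miss all of them.

## 2 Problem formulation

There are $n$ jobs with positive integral processing times $p_j$, and an integral horizon $T$. We put $p=\max_jp_j$ and $\sigma=T-\sum_jp_j\ge0$. For $s=0,\ldots,T-p_j$, the binary variable $x_{js}$ indicates that job $j$ starts at time $s$. The constraints are

$$\sum_s x_{js}=1\qquad\text{for each job } j,\tag{1}$$

$$\sum_j\ \sum_{s:\,s\le t<s+p_j}x_{js}\le1\qquad(t=0,\ldots,T-1).\tag{2}$$

Let $P_S$ be the convex hull of the binary solutions. Replacing $=$ by $\le$ in (1) gives the *job inequalities*, and the corresponding convex hull is $P_{S^*}$.

A *placement* $u=(j,s)$ occupies the interval $[s(u),e(u))=[s,s+p_j)$. We write $u^+$ and $u^-$ for $u$ shifted one unit later and earlier. Two placements are *compatible* if they belong to different jobs and do not overlap. A *schedule* is a set of pairwise compatible placements, and it is *complete* if it contains every job. We identify schedules with their incidence vectors and write $x(V)=\sum_{u\in V}x_u$.

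We use two known facts.

- The polytope $P_{S^*}$ is full-dimensional, and its facet inducing inequalities with positive right-hand side have nonnegative coefficients [Hammer, Johnson, and Peled 1975].
- If $\sigma\ge p$, the equations (1) define the affine hull of $P_S$ [Sousa and Wolsey 1992].

Thus, let $\sigma\ge p$ and let $ax\le k$ be valid for $P_S$, with $a$ nonconstant on the placements of some job. This inequality induces a facet of $P_S$ if and only if every equation that holds on its face is a linear combination of (1) and $ax=k$. Two inequalities that induce the same facet agree up to a positive factor and a combination of (1).

The intervals that remain when some intervals are removed from $[0,T)$ are called *gaps*. All endpoints are integral.

**Lemma 1** *Suppose that at most $g$ gaps have total length $\delta+q_1+\cdots+q_r$, and that*
$$\delta+q_{i+1}+\cdots+q_r\ge(g-1)(q_i-1)\qquad(i=1,\ldots,r).$$
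*Then jobs of lengths $q_1,\ldots,q_r$ fit in the gaps. In particular, $\delta\ge(g-1)(p-1)$ suffices, and a schedule with $h$ placements can be completed if $\sigma\ge h(p-1)$.*

**Proof.** Insert the jobs in order, each at the left end of the unused part of a gap in which it fits. If job $i$ fits nowhere, then $\delta+q_i+\cdots+q_r\le g(q_i-1)$, contrary to the assumption. □

Let $k$ be a positive integer. We call $ax\le k$ a *$k$-facet* if $a$ is integral, the inequality is facet inducing for $P_{S^*}$, and it is not a multiple of a job inequality. Let $V$ be the support of $a$. A *core* is a schedule contained in $V$ that satisfies $ax=k$, so it has at most $k$ placements. A core *omits* the jobs that do not occur in it. A placement is *free* for a core if it overlaps none of its members.

Part (b) of the next lemma restates the notion of a counterexample used by Van den Akker et al.

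**Lemma 2** *For a $k$-facet,*

(a) *every job is omitted by some core;*

(b) *a placement $z$ of job $j$ lies outside $V$ if and only if it is free for some core that omits $j$.*

**Proof.** The facet lies in only one hyperplane. Hence some schedule with $ax=k$ does not contain job $j$, and some schedule with $ax=k$ contains $z$. Intersecting these schedules with $V$ gives (a) and the forward implication of (b). The reverse implication follows from validity. □

## 3 Facet inducing inequalities above the threshold

Throughout this section we assume

$$\sigma>(k+1)(p-1),\tag{3}$$

which implies $\sigma\ge p$. Until Section 3.3 we fix a $k$-facet $ax\le k$. We first reduce the question whether it induces a facet of $P_S$ to a connectivity property of its cores. We then verify this property by a counting argument for general $k$, and by a closer analysis for $k\le2$.

Fix a job $j$. Two cores that omit $j$ are *linked* if some placement of $j$ is free for both. They are *equivalent* if they are joined by a chain of cores omitting $j$ in which consecutive cores are linked.

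**Lemma 3** *Suppose that, for every job $j$, all cores omitting $j$ are equivalent. Then $ax\le k$ is facet inducing for $P_S$.*

**Proof.** Let $F=\{x\in P_S\mid ax=k\}$. By Lemma 1, every core can be completed. By validity, each completion lies in $F$ and adds only placements outside $V$. In particular, by Lemma 2(a), every job has a placement outside $V$, so $a$ is nonconstant on some job.

Let $bx=\beta$ hold on $F$, and let $X$ be a core that omits $j$. We claim that $b$ is constant on the placements of $j$ that are free for $X$.

Suppose first that $z$ and $z^+$ are both free. Removing $X$ and $z\cup z^+$ leaves at most $k+2$ gaps. Their total length exceeds the processing time of the remaining jobs by $\sigma-1\ge(k+1)(p-1)$, so these jobs fit. We obtain two schedules in $F$ that differ only in $z$ and $z^+$. Hence $b$ is constant on the placements of $j$ within each gap of $X$.

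Next let $z$ and $z'$ be free placements at the left ends of two different gaps of $X$. Removing $X$, $z$ and $z'$ leaves at most $k+1$ gaps, with excess $\sigma-p_j\ge k(p-1)$. The remaining jobs fit again, so $b_z=b_{z'}$. This proves the claim.

By the hypothesis and Lemma 2(b), $b$ is constant on all placements of $j$ outside $V$. After subtracting multiples of (1), we may assume that $b$ vanishes outside $V$. Since every core can be completed, $bx=\beta$ now holds for every core, and hence for every schedule with $ax=k$. As $ax\le k$ induces a facet of $P_{S^*}$, the pair $(b,\beta)$ is a multiple of $(a,k)$. □

### 3.1 Arbitrary right-hand side

For two cores $X$ and $Y$ that omit $j$, we use the following notation.

- $h=|X\cap Y|$, and $r$ is the number of jobs that occur in both cores with different placements.
- $U$ is the part of the horizon occupied by $X\cup Y$. It has length $|U|$ and consists of $c$ maximal intervals.
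- $\eta$ is $|U|$ minus the total processing time of the jobs that occur in $X\cup Y$, each counted once.

Note that $h+r\le k$ and $\eta\le rp$. We call distinct $X$ and $Y$ *neighbors* if the graph on $X\triangle Y$ whose edges are the incompatible pairs is connected. This is Chvátal's [1975] adjacency criterion for stable sets, and the first half of the next proof is his exchange argument.

**Property 1** *Any two cores omitting $j$ are joined by a chain of neighbors omitting $j$. Neighbors satisfy $c\le h+r+1\le k+1$.*

**Proof.** Suppose that the graph on $X\triangle Y$ has a component $C\ne X\triangle Y$. Then $X\triangle C$ and $Y\triangle C$ are schedules whose values under $a$ add up to $2k$, so both are cores. The core $X\triangle C$ is closer to each of $X$ and $Y$ than they are to each other. The first statement follows by induction on $|X\triangle Y|$.

For neighbors, delete the $r$ edges that join two placements of one job. At most $r+1$ components remain. Their edges are overlaps, so each component occupies an interval. The set $X\cap Y$ adds at most $h$ intervals. □

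**Property 2** *If $X$ and $Y$ are not linked, then every gap of $U$ has length at most $p_j-1$, and $\sigma\le\eta+c(p-1)-1$. Consequently,*

$$\eta\ge(k+1-c)(p-1)+2.\tag{4}$$

**Proof.** A longer gap would contain a placement of $j$ that is free for both cores. Hence $T\le|U|+(c+1)(p_j-1)$. The total processing time is at least $|U|-\eta+p_j$. Subtracting gives the bound on $\sigma$, and (3) then gives (4). □

**Property 3** *If $\sum_ip_i\ge(2k+1)p$ or $\sigma\ge(2k+1)p$, then neighbors are linked.*

**Proof.** For neighbors that are not linked, Properties 1 and 2 give
$$\sigma\le kp+(k+1)(p-1)-1<(2k+1)p.$$
They also give $T\le2kp+(k+2)(p-1)$. By (3), this implies $\sum_ip_i=T-\sigma<(2k+1)p$. □

### 3.2 Right-hand side 1 or 2

For $k\le2$ we can dispense with the assumption of Property 3.

**Property 4** *Let $k\le2$. Let $z\notin V$ be a placement of a job $i$ that has both an earlier and a later placement in $V$. Then $k=2$, and there is a core $\{w,y\}$ omitting $i$ such that*

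- *$e(w)\le s(z)$, and $w$ overlaps every earlier placement of $i$ in $V$;*
- *$s(y)\ge e(z)$, and $y$ overlaps every later placement of $i$ in $V$.*

*In particular, $e(w)=s(z)$ if $z^-\in V$, and $s(y)=e(z)$ if $z^+\in V$.*

**Proof.** By Lemma 2(b), $z$ is free for some core omitting $i$, and every placement of $i$ in $V$ overlaps a member of this core. An earlier placement can only overlap a member that precedes $z$. A later one can only overlap a member that follows $z$. The core has at most two members, so there is exactly one of each kind. □

In the next two properties, $k=2$, and the jobs called 1 and 2 are any two jobs other than $j$. By (3),

$$T\ge p_1+p_2+p_j+3p-2.\tag{5}$$

Any two compatible placements in $V$ form a core. No three placements in $V$ are pairwise compatible; we call this the *triple rule*.

**Property 5** *Cores $\{u,v\}$ and $\{u',v\}$, where $u,u'$ belong to job 1 and $v$ to job 2, are equivalent.*

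**Proof.** Order the placements of job 1 in $V$ that are compatible with $v$ by their start times. It suffices to treat consecutive ones $u$ and $u'$. Suppose that the two cores are not equivalent. Since $\eta\le p$, inequality (4) gives $c=3$. Thus $u$, $u'$ and $v$ are separated by nonempty gaps. Reversing time and exchanging $u$ and $u'$ if necessary, we may assume that $u$ comes first. The placements $u^+$ and $(u')^-$ are compatible with $v$ and lie strictly between $u$ and $u'$ in the order, so neither is in $V$.

Let $t=\min\{s(u'),s(v)\}$. Applying Property 2 to the three gaps other than the one following $u$ gives
$$T\le3(p_j-1)+(t-s(u))+p_1+p_2.$$
By (5), we have $t-s(u)\ge p+1$.

Property 4, applied to $u^+$, yields $w\in V$, not of job 1, with $e(w)=s(u)+1$. The triple rule for $w,u',v$ shows that $w$ belongs to job 2. Since $t-s(u)\ge p+1$,

$$\text{a placement that overlaps } w \text{ overlaps neither } u' \text{ nor } v.\tag{6}$$

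Suppose first that $v$ lies between $u$ and $u'$. Apply Property 4 to $(u')^-$, obtaining a core $\{w',y'\}$ that omits job 1. The triple rule for $u,v,y'$ shows that $y'$ belongs to job 2. So $w'$ belongs to neither job 1 nor job 2, and it does not overlap $u'$. By the triple rule for $w',w,u'$ and for $w',v,u'$, it overlaps both $w$ and $v$. This contradicts (6).

Now suppose that $v$ follows $u'$. We claim that every placement $z$ of job 2 with $e(u')\le e(z)<e(v)$ is in $V$. Otherwise Property 4 gives a core $\{w',y'\}$ omitting job 2, in which $w'$ overlaps $w$ and $s(y')\ge e(u')$. The triple rule for $w,u',y'$ shows that $y'$ belongs to job 1. Then $w'$ belongs to neither job, and by (6) the placements $w',u',v$ violate the triple rule. This proves the claim.

All these placements $z$ are compatible with $u$, because $e(u')-e(u)\ge p+1$. Two cores $\{u,z\}$ and $\{u,z^+\}$ have $\eta=1$, so they are linked by (4). Hence $\{u,v\}$ is equivalent to $\{u,v^*\}$, where $v^*$ is the placement of job 2 that ends at $e(u')$.

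The cores $\{u,v^*\}$ and $\{w,u'\}$ both leave $[e(u'),T)$ empty. This interval is longer than $p$, by (5) and $e(u')\le2(p_j-1)+2p_1$. The cores $\{w,u'\}$ and $\{u',v\}$ both leave $[s(u)+1,s(u'))$ empty, and this interval has length at least $p$. Both pairs are therefore linked. So $\{u,v\}$ and $\{u',v\}$ are equivalent, a contradiction. □

**Property 6** *Any two cores that consist of jobs 1 and 2 are equivalent.*

**Proof.** Suppose not, and choose inequivalent cores $\{u,v\}$ and $\{u',v'\}$ with $|U|$ minimal. Here $u,u'$ belong to job 1 and $v,v'$ to job 2. If $u$ and $v'$ were compatible, then $\{u,v'\}$ would be equivalent to both cores by Property 5. So $u$ overlaps $v'$, and likewise $u'$ overlaps $v$.

The intervals $I=u\cup v'$ and $I'=u'\cup v$ have length at most $p_1+p_2-1$. Thus $c\le2$ and $\eta<2p$. Inequality (4) now gives $c=2$ and $\eta\ge p+1$. It follows that $I$ and $I'$ are disjoint and both longer than $p$. In particular, in neither of them does one placement contain the other. After renaming, $I$ precedes $I'$, and $u$ starts and ends before $v'$ does.

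If $u^+$ were in $V$, then by Property 5 we could replace $u$ by $u^+$ and reduce $|U|$. So $u^+\notin V$, and for the same reason $(v')^-\notin V$. Property 4, applied to $u^+$, gives $w\in V$, not of job 1, with $e(w)=s(u)+1\le s(v')$. By the triple rule for $w,v',u'$, it belongs to job 2.

We can therefore apply Property 4 to $(v')^-$. We obtain a placement $y$ with $s(y)=e(v')-1$ that overlaps every later placement of job 2 in $V$.

Suppose that $I'$ ends with $v$. Since $y$ overlaps $v$, we have $s(v)\le e(v')+p-2$. Hence
$$T\le2(p_j-1)+(p_1+p_2-1)+(p-2)+p_2,$$
which contradicts (5).

Otherwise $I'$ ends with $u'$. The argument that produced $w$, with time reversed, gives a placement of job 2 in $V$ that starts at $e(u')-1$. Since $y$ overlaps this placement, $y$ contains $I'$. This is impossible, as $I'$ is longer than $p$. □

### 3.3 Comparison of the two polytopes

Together, the preceding properties give the following theorem.

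**Theorem 1** *Let $\sigma>(k+1)(p-1)$, and suppose that $k\le2$, or $\sum_jp_j\ge(2k+1)p$, or $\sigma\ge(2k+1)p$. Then every $k$-facet is facet inducing for $P_S$.*

**Proof.** We verify the hypothesis of Lemma 3. Under the second or third condition, it follows from Properties 1 and 3.

Let $k=1$. Then $c\le2$, so by (4) two cores with $\eta\le1$ are linked. Cores of different jobs have $\eta\le0$. By Property 4, two cores of the same job are joined by unit shifts within $V$, and each shift has $\eta=1$.

Let $k=2$, and consider neighbors that are not linked. Since $c\le3$, inequality (4) excludes $r=0$. If $r=1$ and $h=0$, then $c\le2$ and $\eta\le p$, which (4) also excludes. In the remaining cases $h+r=2$, so the neighbors consist of the same two jobs and are equivalent by Property 6. Property 1 completes the proof. □

The converse needs no condition besides (3).

**Theorem 2** *Let $\sigma>(k+1)(p-1)$, and let $F$ be a facet of $P_S$ induced by an inequality $ax\le k$ with nonnegative integral coefficients. Then $F$ is induced by a nonnegativity constraint or by a $k'$-facet with $k'\le k$.*

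**Proof.** Subtract multiples of (1) so that the smallest coefficient of each job is zero, and write the result as $ax\le k'$. A minimal schedule violating this inequality would have at most $k+1$ placements and could be completed by Lemma 1. So the inequality is valid for $P_{S^*}$. Since $a\ne0$, we have $1\le k'\le k$.

Suppose that $F$ is not induced by a nonnegativity constraint. Every placement occurs in a complete schedule, so every nonnegativity constraint induces a proper face. Hence every placement occurs in a schedule in $F$.

Let $bx=\beta$ hold for all schedules with $ax=k'$. It holds on $F$, so $b_{js}=\lambda a_{js}+\mu_j$ for some $\lambda$ and $\mu_j$. Take a placement $z$ of job $j$ with $a_z=0$, and delete it from a schedule in $F$ that contains it. This preserves $ax=k'$, so $\mu_j=b_z=0$. Thus $b=\lambda a$, and the inequality induces a facet of $P_{S^*}$. It is not a multiple of a job inequality, because $F\ne P_S$. □

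**Corollary 1** *Let $k\le2$ and $\sigma>(k+1)(p-1)$. Apart from the nonnegativity constraints, the facets of $P_S$ with nonnegative integral coefficients and right-hand side at most $k$ are exactly those induced by the $k'$-facets with $k'\le k$.* □

These are the inequalities classified by Van den Akker et al., who show that their number is polynomial in $n$ and $T$, and at most $nTp+n$ for $k=1$.

## 4 Facets that are lost below the threshold

We now show that the bound (3) in Theorem 1 cannot be lowered by more than one period. Take $n\ge2k+4$ jobs of length $p$, and let

$$p\le\sigma<(k+1)(p-1).$$

Then $p\ge2$ and $\sigma+p\le(k+2)(p-1)$. We place $k+1$ intervals $I_1,\ldots,I_{k+1}$ of length $p$ from left to right. Their $k+2$ gaps have total length $(n-k-2)p+(\sigma+p)$. We can therefore choose the gaps so that each has length at least $p$ and their remainders modulo $p$ add up to $\sigma+p$. Together the gaps then hold only $n-k-2$ jobs. Hence

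$$\text{no complete schedule has jobs occupying each of } I_1,\ldots,I_{k+1} \text{ exactly.}\tag{7}$$

Let $V$ consist of the following placements:

- for $i\le k$, all placements of job $i$ that overlap one of $I_i,\ldots,I_k$;
- for $2\le i\le k$, the placement of job $i$ on $I_{i-1}$;
- for $i>k$, the placement of job $i$ on $I_k$.

**Property 7** *The inequality $x(V)\le k$ is a $k$-facet. Every core that omits job 1 occupies exactly $I_1,\ldots,I_k$.*

**Proof.** A schedule in $V$ contains at most one job $i>k$. If it contains $k$ jobs other than job 1, then these are the jobs $2,\ldots,k$ and a job on $I_k$. This forces job $k$ onto $I_{k-1}$, then job $k-1$ onto $I_{k-2}$, and so on. All of $I_1,\ldots,I_k$ are then occupied, and job 1 cannot be added in $V$. This proves validity and the second statement.

For $i\le k+1$, let $X_i$ be the core that puts the jobs $\{1,\ldots,k+1\}\setminus\{i\}$, in order, on $I_1,\ldots,I_k$. For $m\le i-2$, let $X_{i,m}$ arise from $X_i$ by moving jobs $m$ and $m+1$ as follows: job $m$ ends with the first unit of $I_{m+1}$, and job $m+1$ starts with its last unit. This is a core that omits $i$ and leaves $I_m$ empty.

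Let $bx=\beta$ hold for all schedules with $x(V)=k$, and let $\lambda_m$ be the coefficient of job $m+1$ on $I_m$. For $i\le m$, this placement can be exchanged in $X_i$ for any placement of job $i$ that overlaps $I_m$. Also, job $k+1$ can be exchanged in $X_1$ for any job $i>k+1$. So $b$ equals $\lambda_m$ on all members of $V$ that overlap $I_m$. Comparing $X_{k+1}$ with $X_{k+1,m}$ gives $\lambda_m=\lambda_{m+1}$. Hence $b$ is constant on $V$.

Let $z\notin V$ be a placement of job $i$, where by symmetry $i\le k+1$. To show that $b_z=0$, it suffices to find a core omitting $i$ for which $z$ is free. If $z$ overlaps none of $I_1,\ldots,I_k$, take $X_i$. Otherwise it overlaps exactly one $I_m$, and $m<i$. If $z$ coincides with $I_m$, then $m\le i-2$ and we take $X_{i,m}$. If it does not, it misses the first or the last unit of $I_m$. We then shift job $m$ in $X_i$ so that it meets $I_m$ in that unit only. □

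**Theorem 3** *Let $k\ge1$, $n\ge2k+4$, and $p\le\sigma<(k+1)(p-1)$. The instance with $n$ jobs of length $p$ and slack $\sigma$ has a $k$-facet with 0-1 coefficients that is not facet inducing for $P_S$.*

**Proof.** Let $z\notin V$ be the placement of job 1 on $I_{k+1}$. A complete schedule that contains $z$ and satisfies $x(V)=k$ would contain a core omitting job 1. By Property 7 and (7), there is no such schedule. So $x_z=0$ holds on the face of $P_S$ induced by $x(V)\le k$.

This equation is not a combination of (1) and $x(V)=k$. Indeed, the coefficients of job 2 force the multiplier of $x(V)=k$ to be zero, and $x_z=0$ is not a combination of (1) alone. □

These instances satisfy $\sum_jp_j\ge(2k+1)p$, so (3) is the only hypothesis of Theorem 1 that fails.

**Example 1** Let $k=1$, $n=6$, $p=3$ and $T=21$. The inequality
$$\sum_{s=3}^{7}x_{1s}+\sum_{j=2}^{6}x_{j5}\le1$$
induces a facet of $P_{S^*}$. If job 1 starts at time 13, then equality requires another job to start at time 5. This leaves three gaps of length 5 for four jobs of length 3.

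## 5 Facets that appear below the threshold

In this section, we show that the conclusion of Theorem 2 can fail on an exponential scale close to the threshold. We first construct an instance in which the possibility of completing a schedule depends on an equality test. We then derive exponentially many valid inequalities from this test, and finally prove that they induce facets.

Let $k\ge1$, $D\ge7$, $n=(k+1)D$ and $p\ge4n$. Put $Q=p-1$, $q=2n$ and $m=n-k-1$. The instance has

- $k+1$ *markers*, numbered $0,\ldots,k$, of length $q$;
- $m$ *fillers*, of which $D$ have length $p-2$ and the other $m-D>0$ have length $p$.

The horizon is $T=nQ-(k+2)D+(k+1)q$. The total processing time is $(k+1)q+mp-2D$, so

$$\sigma=(k+1)(p-1)-\gamma,\qquad\text{where }\gamma=kD+m<2n=q.\tag{8}$$

In particular, $\sigma>k(p-1)$, and hence $\sigma\ge p$.

For $y\in\{1,\ldots,D-1\}$, let $\langle i,y\rangle$ denote the placement of marker $i$ that starts at time
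$$(iD+y)Q-(i+1)D+iq.$$

**Property 8** *For all $y_0,\ldots,y_k$, the placements $\langle0,y_0\rangle,\ldots,\langle k,y_k\rangle$ form a schedule to which any $m-1$ fillers can be added. This schedule can be completed if and only if $y_{i-1}=y_i$ for some $i$.*

**Proof.** Say that a gap has *type* $d$ if its length is $dQ-D$. The placements are disjoint, and their $k+2$ gaps have types
$$y_0,\quad D+y_1-y_0,\quad\ldots,\quad D+y_k-y_{k-1},\quad D-y_k.$$
These are positive integers with sum $n$.

A gap of type $d\le n$ holds any $d-1$ fillers, because $d-1+D\le Q$. So any $n-(k+2)=m-1$ fillers fit. On the other hand, $d$ fillers have total length at least
$$dp-2\min\{d,D\}=dQ-D+|d-D|.$$
If no gap has type $D$, then at most $m-1$ fillers fit. If some gap has type $D$, it holds the $D$ short fillers, and the other gaps hold the remaining $(n-D)-(k+1)=m-D$. Finally, type $D$ occurs exactly when $y_{i-1}=y_i$ for some $i$. □

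Call a set $V$ of marker placements *blocking* if no complete schedule has all its markers in $V$. Equivalently, $x(V)\le k$ is valid for $P_S$.

Let $A\subseteq\{1,\ldots,D-1\}$ contain $1,2,3$ and none of $4,5,6$. There are $2^{D-7}$ such sets. The *seeds* of $A$ are the placements $\langle i,y\rangle$ with $i$ even and $y\in A$, or with $i$ odd and $y\notin A$. By Property 8, they form a blocking set. Let $V^A$ be an inclusionwise maximal blocking set that contains them.

**Property 9** *The inequality $x(V^A)\le k$ is facet inducing for $P_S$, and every job has a placement outside $V^A$.*

**Proof.** Write $V=V^A$, and let $bx=\beta$ hold on the induced face $F$. Every complete schedule with $k$ markers in $V$ lies in $F$.

Seeds of different markers do not overlap. Each marker has at least three seeds, and their start times are at least $Q$ apart. An interval that overlaps three of them has length at least $2Q-q+2>p+1$. So for any interval of length at most $p+1$, each marker has a seed that avoids it.

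*Fillers.* Let $z$ and $z^+$ be placements of a filler. Choose seeds for markers $1,\ldots,k$ that avoid $z\cup z^+$. At most $k+2$ gaps remain, with excess $\delta=\sigma-1$. We apply Lemma 1 with the other fillers first and marker 0 last. Its conditions hold because
$$\sigma-1+q\ge(k+1)(p-1)\qquad\text{and}\qquad\sigma-1\ge(k+1)(q-1),$$
by (8) and $p\ge2q$. We obtain two schedules in $F$ that differ only in $z$ and $z^+$. So $b$ is constant on each filler, and by subtracting multiples of (1) we may assume that it vanishes on all fillers.

*Marker placements in $V$.* Let $u\in V$ be a placement of marker $l$, let $u'$ be a seed of $l$, and let $i\ne l$ be another marker. Choose seeds avoiding $u$ for the remaining $k-1$ markers. Put marker $i$ on one of $[0,q)$ and $[T-q,T)$ that $u$ does not overlap. No seed overlaps these intervals, since $Q-D\ge q$.

With either $u$ or $u'$, the markers now leave at most $k+1$ gaps. Since $\sigma\ge k(p-1)$, both schedules can be completed, and both completions lie in $F$. As $b$ vanishes on the fillers, $b_u=b_{u'}$. Thus $b$ has a constant value $\lambda_l$ on the placements of $l$ in $V$. Because $V$ is blocking, the construction also shows that marker $i$, which was arbitrary, has a placement outside $V$.

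*Marker placements outside $V$.* Let $z\notin V$ be a placement of marker $i$. By maximality, some complete schedule contains $z$ and has all other markers in $V$. It lies in $F$, so
$$b_z=\beta-\sum_{l\ne i}\lambda_l.$$
This value does not depend on $z$. After subtracting multiples of (1) again, we may assume that $b$ vanishes outside $V$. Then $\beta=\sum_{l\ne i}\lambda_l$ for every $i$, so all $\lambda_l$ are equal. Hence $bx=\beta$ is a multiple of $x(V)=k$. □

**Theorem 4** *Let $k\ge1$, let $n\ge7(k+1)$ be a multiple of $k+1$, and let $p\ge4n$. There is an instance with $n$ jobs, largest processing time $p$, and*
$$\sigma\ge(k+1)(p-1)-2n,$$
*for which $P_S$ has at least $2^{n/(k+1)-7}$ facets induced by inequalities with 0-1 coefficients and right-hand side $k$. Every integral inequality that is valid for $P_{S^*}$ and induces one of these facets has right-hand side at least $n-1$.*

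**Proof.** Suppose that $A\ne A'$ give the same facet. The two inequalities then agree up to a positive factor and a combination of (1). In both, each marker has coefficients 0 and 1, so $V^A=V^{A'}$. For $y\in A\triangle A'$, this set contains $\langle0,y\rangle$, $\langle1,y\rangle$, and a seed of every other marker. By Property 8 it is not blocking, a contradiction. This proves the count.

Now let $bx\le\beta$ be integral and valid for $P_{S^*}$, and let it induce the same facet as $x(V^A)\le k$. It has the form
$$\lambda\,x(V^A)+\sum_j\mu_j\sum_sx_{js}\le\lambda k+\sum_j\mu_j$$
with $\lambda>0$. Every job has a placement outside $V^A$, so the $\mu_j$ and $\lambda$ are integers.

For a marker $i$, take a schedule on the facet in which $i$ is placed outside $V^A$, and delete $i$. Validity gives $\mu_i\ge0$. For a filler $j$, put all markers on seeds and add all fillers except $j$, as Property 8 allows. Validity gives $\mu_j\ge\lambda\ge1$. Hence $\beta\ge k+m=n-1$. □

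Fix $k$ and $\varepsilon>0$, and take $p=\lceil n\max\{4,3/\varepsilon\}\rceil$. Then $\sigma\ge(k+1-\varepsilon)p$, the formulation has $O(n^3)$ variables, and there are $2^{\Omega(n)}$ facets with right-hand side $k$. If instead $n$ is of order $\log^2p$, the slack misses the threshold by only $O(\log^2p)$ periods. The number of facets is then still superpolynomial in the size of the formulation.

**Example 2** Let $k=1$, $n=100$ and $p=400$. Then $T=40150$, $\sigma=650$, and $P_S$ has at least $2^{43}>8\cdot10^{12}$ facets with 0-1 coefficients and right-hand side 1. If the horizon is extended by 149 periods, Corollary 1 applies, and fewer than $2\cdot10^9$ such facets remain.

## 6 Related research and conclusions

The closest earlier results are the sufficient conditions $\sigma\ge3p$ of Sousa and Wolsey [1992] and $\sigma\ge5p$ of Van den Akker et al. [1999]. They appear as Theorems 3, 6, 9 and 12 in the latter paper. The idea of completing partial schedules to obtain directions in a face comes from that work. We need less slack because Lemma 3 moves a job only by one unit or between the ends of two gaps. The remaining directions come from linked cores.

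For equal processing times and $k=1$, our positive results overlap with the characterization of Crama and Spieksma [1996]. The inequality of Section 4 is one of Sousa and Wolsey's for $k=1$, and it belongs to the classification of Van den Akker et al. for $k=2$. Its use as an obstruction is what is new here.

Section 5 borrows two standard ideas from node packing. Maximal cliques give facets [Padberg 1973], and the complement of a matching has exponentially many maximal cliques. Here the matching is created by the fillers, and the facet property has to be proved for a polytope that is not monotone.

Van den Akker et al. conclude from their classification that the facets of $P_S$ with right-hand side 1 all have a representation in the class of Sousa and Wolsey. For nonnegative integral coefficients, and apart from the nonnegativity constraints, Corollary 1 confirms this when $\sigma\ge2p-1$. Theorem 4 shows that no condition of the form $\sigma\ge(2-\varepsilon)p$ would suffice.

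Three questions remain open.

- We have not decided whether Theorem 1 extends to the single value $\sigma=(k+1)(p-1)$ when $p\ge2$.
- For $k\ge3$ and total processing time below $(2k+1)p$, we prove only that $\sigma\ge(2k+1)p$ suffices.
- We do not know the complexity of separating all facets of $P_S$ with right-hand side 1 or 2 below the threshold. Theorem 4 shows that they cannot be enumerated in polynomial time.
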